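# ON THE SECOND-ORDER COVARIANCE OF THE KERNEL DENSITY ESTIMATOR FOR LINEAR PROCESSES WITH SUMMABLE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_t=\sum_{r\ge0}a_rZ_{t-r}$ have absolutely summable coefficients and i.i.d. centred innovations of finite variance. If the characteristic function $\varphi$ of the innovations satisfies $\int|u\varphi(u)|\,du<\infty$, the covariances of the kernel density estimator differ from those for an independent sample by $\Gamma(x,y)/n+o(1/n)$. We prove that $\Gamma$ vanishes identically only if the $X_t$ are independent. This follows from a result that needs no smoothness: if the covariances of $e^{iuX_0}$ and $e^{ivX_t}$ sum to zero over $t\ne0$ for all $u,v$, then the process is independent or takes finitely many values. The second case occurs for a four-term moving average of random signs. We also prove an identification theorem for non-normal innovations with all moments and $\sum a_r\neq0$. Under a skewness condition on the innovations, or a sign condition on the filters compared, the marginal law and these sums determine, up to scale, the moments of the innovations and the unordered list of coefficients.

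**1. Introduction.** Suppose that we observe $X_1,\dots,X_n$ from the process

$$X_t=\sum_{r=0}^\infty a_rZ_{t-r},\tag{1.1}$$

where the $Z_t$, $t\in\mathbb Z$, are independent copies of a centred random variable $Z$ with variance $\sigma^2\in(0,\infty)$. When $X_0$ has a density $f$, its kernel estimator is

$$f_n(x)=\frac1{nb_n}\sum_{t=1}^nK\Big(\frac{x-X_t}{b_n}\Big).$$

Throughout, $K$ is a bounded probability density and $0<b_n\to0$.

Asymptotic normality of $f_n$ was studied by Chanda [1] and by Hallin and Tran [5]. The note [11], which is our starting point, proves it for finite-dimensional distributions whenever $nb_n\to\infty$. It assumes a smoothness condition on $Z$, a regularity condition on $K$, and a decay condition that admits $a_r=O(r^{-a})$ with $a>2$. Wu and Mielniczuk [10] need only $\sum|a_r|<\infty$ when $Z$ has a Lipschitz density. In all these results the limit is the same as for independent data. The dependence enters through a sum of lagged covariances, which Lemma 3.3 of [11] shows to be negligible. That sum contributes a term of order $1/n$, whose effect on the mean integrated squared error was analysed by Hall and Hart [4].

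We ask whether this term can vanish as well. Can a dependent linear process imitate an independent sample to second order, at all points? If it cannot, how much of the process does the term reveal?

The Darmois–Skitovich theorem and its extensions to infinite sums (see [6]) describe when a single pair $X_0,X_t$ is independent. Here only a sum over all lags is assumed to vanish, and different lags may cancel. We show that complete cancellation is possible, but that with summable coefficients it is possible only for processes taking finitely many values. As to the second question, Findley [3] and Cheng [2] proved uniqueness theorems for non-Gaussian moving average representations, using the law of the whole process. We use only the marginal law and one symmetric function of two variables, in which the individual lags are no longer visible. We know of no earlier treatment of either question.

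**2. Assumptions and statement of the main results.** Let $\varphi$ and $\varphi_X$ be the characteristic functions of $Z$ and $X_0$. Let $\kappa_n$ be the cumulants of $Z$, when they exist.

(A.1) $a_0\neq0$ and $\sum_r|a_r|<\infty$.

(A.2) $\int|u\varphi(u)|\,du<\infty$.

(A.3) $Z$ is not normal and has moments of all orders, and $\sum_ra_r\ne0$.

(A.4) $\kappa_n\ne0$ for infinitely many odd $n$.

(A.5) No two nonzero coefficients have sum zero.

Condition (A.2) is the smoothness assumption of [11]. Condition (A.4) holds, for instance, for centred gamma and Poisson laws, and (A.5) holds for nonnegative coefficients. Put

$$C_t(u,v)=Ee^{iuX_0+ivX_t}-\varphi_X(u)\varphi_X(v),\qquad G(u,v)=\sum_{t\ne0}C_t(u,v).$$

Under (A.1) the series converges absolutely and locally uniformly, by (3.1) below.

**Theorem 2.1.** *Assume* (A.1) *and* (A.2). *Then for $t\ne0$ the pair $(X_0,X_t)$ has a continuous density $f_{0,t}$, and the series*

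$$\Gamma(x,y)=\sum_{t\ne0}\big[f_{0,t}(x,y)-f(x)f(y)\big]$$

*converges absolutely and uniformly. The functions $\Gamma$ and $G$ determine each other. If $f_n^*$ is the same estimator computed from $n$ independent copies of $X_0$, then*

$$n\big[\operatorname{Cov}(f_n(x),f_n(y))-\operatorname{Cov}(f_n^*(x),f_n^*(y))\big]\to\Gamma(x,y)\tag{2.1}$$

*uniformly in $x,y$. Moreover, $\Gamma\equiv0$ if and only if the $X_t$ are independent.*

The expansion (2.1) is routine. The last assertion is the new one, and it follows from our main result, which allows arbitrary innovations of finite variance.

**Theorem 2.2.** *Assume* (A.1). *If $G\equiv0$ and the $X_t$ are not independent, then:*

(i) *only finitely many $a_r$ are nonzero, and their ratios are rational;*

(ii) *$Z$ is symmetric and is supported by a finite subset of a lattice.*

*In particular, $X_0$ takes finitely many values.*

The exceptional case cannot be removed.

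**Example 2.3.** Let $P(Z=\pm1)=1/2$ and

$$X_t=Z_t+Z_{t-1}+Z_{t-4}-Z_{t-6}.$$

This process is dependent, since $\operatorname{Cov}(X_0,X_1)=1$. The nonzero differences of the set $S=\{0,1,4,6\}$ are all distinct. So for distinct $i,j\in S$ the variables $X_0$ and $X_{j-i}$ share only the innovation $Z_{-i}$, and at other nonzero lags they share none.

The variables $a_iZ_{-i}$, $i\in S$, are independent signs. Hence for every function $h$ we have $E(h(X_0)\mid Z_{-i})=Eh(X_0)+c_ha_iZ_{-i}$, with $c_h$ not depending on $i$. Therefore, for all $h$ and $k$,

$$\sum_{t\neq0}\operatorname{Cov}(h(X_0),k(X_t))=c_hc_k\sum_{i\ne j}a_ia_j=c_hc_k(2^2-4)=0 .$$

Thus $G\equiv0$.

Our last theorem concerns the information carried by $G$, or equivalently by $\Gamma$ when (A.2) holds.

**Theorem 2.4.** *Let $(X_t)$ and $X_t'=\sum_ra_r'Z'_{t-r}$ be processes of the form* (1.1) *satisfying* (A.1), *with the same marginal law and the same function $G$. Suppose that $(X_t)$ satisfies* (A.3). *Suppose also that either $(X_t)$ satisfies* (A.4), *or both processes satisfy* (A.5). *Then there is $c\ne0$ such that the following hold.*

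(i) *The nonzero $a'_r$ are a rearrangement of the nonzero $ca_r$, and $cZ'$ has the same moments as $Z$.*

(ii) *Suppose in addition that $a_r=0$ for $r>q$ and that the monomials of degree four in $a_0,\dots,a_q$ are linearly independent over $\mathbb Q$. Then there are integers $m$ and $d\ne0$ such that $a'_{m+dj}=ca_j$ for $0\le j\le q$, and all other $a_r'$ vanish.*

The independence condition in (ii) holds for Lebesgue almost every $(a_0,\dots,a_q)$. The ambiguity left in (ii) is unavoidable, because reversing or dilating a finite filter changes neither the marginal law nor $G$. Comparing Example 2.3 with an independent sequence shows that the alternative between (A.4) and (A.5) cannot simply be dropped.

**3. Auxiliary results and proofs.** The letter $M$ denotes a generic constant. Put $a_r=0$ for $r<0$ and

$$p_n=\sum_ra_r^n,\qquad w_t=\sum_j|a_ja_{j+t}|,\qquad \nu(x)=\#\{r:a_r=x\}\quad(x\ne0).$$

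Under (A.1) we have $\sum_tw_t<\infty$. The Cauchy–Schwarz inequality gives $|\varphi(x+y)-\varphi(x)\varphi(y)|\le\sigma^2|xy|$. Since

$$Ee^{iuX_0+ivX_t}=\prod_{j\in\mathbb Z}\varphi(ua_j+va_{j+t}),$$

it follows that

$$|C_t(u,v)|\le\sigma^2|uv|\,w_t.\tag{3.1}$$

In particular, $G$ is continuous.

**Lemma 3.1.** *Under* (A.1) *and* (A.2), $\ \sum_{t\ne0}\iint|C_t(u,v)|\,du\,dv<\infty$.

Proof. As $C_{-t}(u,v)=C_t(v,u)$, we may take $t\ge1$. The joint characteristic function is bounded in modulus by $|\varphi(va_0)\varphi(ua_0+va_t)|$, as in [11]. So each $C_t$ is integrable, which settles the case of finitely many nonzero coefficients.

Otherwise fix $k\ge1$ with $a_k\ne0$. Write $A_j=\varphi(ua_j+va_{j+t})$ and $B_j=\varphi(ua_j)\varphi(va_{j+t})$. Then

$$C_t=\prod_{r<t}\varphi(va_r)\cdot\Big[(A_0-B_0)\prod_{j\ge1}B_j+A_0\Big(\prod_{j\ge1}A_j-\prod_{j\ge1}B_j\Big)\Big].$$

The bracket has modulus at most $\sigma^2|uv|w_t\big(|\varphi(ua_k)|+|\varphi(ua_0+va_t)|\big)$. By (A.2), the integral of this bound over $u$ is at most $Mw_t|v|(1+|v|)$.

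For $x>0$ we have $|\varphi|\ge|\varphi(x)|/2$ on $[x,x+|\varphi(x)|/(2\sigma)]$, because $|\varphi'|\le\sigma$. Hence (A.2) implies $|\varphi(x)|^2\le M/(1+|x|)$. Once three nonzero coefficients have indices below $t$, we obtain

$$\prod_{r<t}|\varphi(va_r)|\le \frac{M|\varphi(va_0)|}{1+|v|}.$$

Thus $\iint|C_t|\le Mw_t$ for all large $t$. ∎

The next lemma contains two classical devices. Their combined use for linear forms goes back to Marcinkiewicz [8].

**Lemma 3.2.** (a) *Let $c$ be a real function on $\mathbb R\setminus\{0\}$ whose support has finitely many points outside each neighbourhood of $0$, and let $\sum_x|xc(x)|<\infty$. Put $s_n=\sum_xc(x)x^n$. If $s_n=0$ for infinitely many even $n$, then $c$ is odd. If $s_n=0$ for infinitely many odd $n$, then $c$ is even.*

(b) *If $Z$ has all moments and is not normal, then $\kappa_n\neq0$ for infinitely many even $n$.*

Proof. (a) For $n$ of fixed parity, $s_n=\sum_{x>0}(c(x)\pm c(-x))x^n$. If some coefficient is nonzero, let $\tau$ be the largest $x$ at which this happens. By dominated convergence, $s_n/\tau^n$ has a nonzero limit along that parity.

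(b) Otherwise the difference of two independent copies of $Z$ has finitely many nonzero cumulants. Its moment generating series is then the exponential of a polynomial. This series converges everywhere, so the characteristic function is also the exponential of a polynomial. By Marcinkiewicz's theorem [8], such a law is normal. By Cramér's theorem, independent summands of a normal variable are normal. This contradicts the assumption on $Z$. ∎

Near the origin $|\varphi-1|\le1/2$, and there we put $L=\log\varphi$. Note that $L'(0)=0$ and $L''(0)=-\sigma^2$. For small $u,v$ define

$$H(u,v)=\frac{G(u,v)}{\varphi_X(u)\varphi_X(v)}=\sum_{t\ne0}\big(e^{D_t(u,v)}-1\big),\tag{3.2}$$

where

$$D_t(u,v)=\sum_j\big[L(ua_j+va_{j+t})-L(ua_j)-L(va_{j+t})\big].$$

**Lemma 3.3.** *Assume* (A.1) *and $EZ^4<\infty$. For small $u$,*

$$\partial_vH(u,0)=\sum_j(p_1-a_j)L'(ua_j),\tag{3.3}$$

$$\partial_v^2H(u,0)=\sum_j(p_2-a_j^2)\big(L''(ua_j)+\sigma^2\big)+\sum_{t\ne0}\Big(\sum_ja_{j+t}L'(ua_j)\Big)^2.\tag{3.4}$$

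*If $Z$ has all moments, then for $n\ge2$ the coefficient of $u^{n-1}$ in the Taylor expansion of* (3.3) *is*

$$\frac{i^n\kappa_n}{(n-1)!}\,(p_1p_{n-1}-p_n),\tag{3.5}$$

*and the coefficient of $u^2$ in* (3.4) *is*

$$\frac{\kappa_4}2(p_2^2-p_4)+\sigma^4\sum_{t\neq0}\Big(\sum_ja_ja_{j+t}\Big)^2.\tag{3.6}$$

Proof. For $l=1,2$,

$$\partial_v^lD_t=\sum_ja_{j+t}^l\big[L^{(l)}(ua_j+va_{j+t})-L^{(l)}(va_{j+t})\big].$$

The derivatives $L''$ and $L'''$ are bounded near $0$. Hence $D_t$, $\partial_vD_t$ and $\partial_v^2D_t$ are uniformly $O(w_t)$, and (3.2) may be differentiated twice term by term. Now use $D_t(u,0)=0$ and $\sum_{t\ne0}a_{j+t}^l=p_l-a_j^l$ to get (3.3) and (3.4). Inserting the Taylor expansion of $L$ gives (3.5) and (3.6); the remainders are summable by (A.1). ∎

When set equal to zero, (3.3) is the equation of constant regression of one linear form on another (see [6]). Equation (3.4) is related in the same way to the quadratic regression problem of Laha and Lukacs [7]. The first equation alone cannot give Theorem 2.2, since the coefficients $1,1,1,-1$ satisfy it for every symmetric $Z$. We use the second equation to produce the moments that the theorem does not assume.

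**Lemma 3.4.** *Assume* (A.1). *If $G\equiv0$ and at least two coefficients are nonzero, then $Z$ has moments of all orders.*

Proof. *The fourth moment.* For small $x,y$ put

$$e_x=\frac{e^{ixZ}}{\varphi(x)}-1,\qquad\eta(x,y)=E(e_xe_y)=\frac{\varphi(x+y)}{\varphi(x)\varphi(y)}-1 .$$

Then $|\eta(x,y)|\le4\sigma^2|xy|$, so

$$e^{D_t}-1=\prod_j\big(1+\eta(ua_j,va_{j+t})\big)-1=\sum_j\eta(ua_j,va_{j+t})+O(u^2v^2w_t^2).$$

Summing over $t\neq0$ and using $H=0$, we obtain

$$\sum_{j\ne l}\eta(ua_j,va_l)=O(u^2v^2).\tag{3.7}$$

Since $e_{-x}=\overline{e_x}$, the average of $\eta(\pm x,\pm y)$ over the four choices of signs is $E(\operatorname{Re}e_x\operatorname{Re}e_y)$. Moreover,

$$|\operatorname{Re}e_x+1-\cos xZ|\le|1/\varphi(x)-1|\le\sigma^2x^2,\qquad E(1-\cos xZ)\le\sigma^2x^2/2.$$

So this average equals $E[(1-\cos xZ)(1-\cos yZ)]+O(x^2y^2)$. Averaging (3.7) over the signs of $u$ and $v$, and then taking $v=u$, gives

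$$\sum_{j\ne l}E\big[(1-\cos ua_jZ)(1-\cos ua_lZ)\big]=O(u^4).$$

All terms are nonnegative. Keep one with $a_ja_l\ne0$, divide by $u^4$ and apply Fatou's lemma. This yields $EZ^4<\infty$.

*Higher moments.* Suppose that $EZ^{2k}<\infty$ for some $k\ge2$. Call a function *regular* if near $0$ it equals a polynomial plus $O(u^{2k})$.

The functions $\varphi-1$, $L'$ and $L''$ equal polynomials up to errors $O(x^{2k})$, $O(|x|^{2k-1})$ and $O(x^{2k-2})$, respectively. Also $\varphi-1=O(x^2)$ and $L'=O(|x|)$. Consequently

$$\varphi''-L''=(\varphi-1)L''+\varphi\,(L')^2$$

is regular and vanishes at $0$. By (A.1), the function $\sum_j(p_2-a_j^2)(\varphi''-L'')(ua_j)$ is regular too.

Next,

$$\sum_ja_{j+t}L'(ua_j)=\sum_{l=1}^{2k-2}c_{t,l}u^l+O(w_t|u|^{2k-1}),\qquad|c_{t,l}|\le Mw_t.$$

There is no constant term, so after squaring the error is $O(w_t^2u^{2k})$. Hence the last sum in (3.4) is regular. The left-hand side of (3.4) is zero, and we conclude that $\sum_j(p_2-a_j^2)(\varphi''(ua_j)+\sigma^2)$ is regular. So is its real part,

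$$\sum_j(p_2-a_j^2)\,E\big[Z^2(1-\cos ua_jZ)\big].\tag{3.8}$$

Let

$$R_k(y)=(-1)^k\Big[\cos y-\sum_{l<k}\frac{(-1)^ly^{2l}}{(2l)!}\Big].$$

Then $0\le R_k(y)\le M\min(y^{2k},y^{2k-2})$, and $R_k(y)\sim y^{2k}/(2k)!$ as $y\to0$. The function

$$T(u)=\sum_j(p_2-a_j^2)\,E\big[Z^2R_k(ua_jZ)\big]$$

differs from $(-1)^{k+1}$ times (3.8) by a polynomial, so it is regular. It is even, and it is $o(u^{2k-2})$ by dominated convergence. These three facts force $T(u)=O(u^{2k})$.

All the weights $p_2-a_j^2$ are positive. Fatou's lemma applied to the term $j=0$ gives $EZ^{2k+2}<\infty$, which completes the induction. ∎

**Lemma 3.5.** *Let $q\ge1$, $a_0a_q\ne0$ and $a_r=0$ for $r>q$. If $G\equiv0$, then $Z$ is bounded. If in addition the $a_r$ are rational and the odd cumulants of $Z$ vanish, then $Z$ is symmetric and is supported by a finite subset of a lattice.*

Proof. Let $\mu$ be the law of $X_0$ and $\mu_t$ the law of $(X_0,X_t)$. Since $C_t=0$ for $|t|>q$, the hypothesis says that

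$$\sum_{0<|t|\le q}\mu_t=2q\,\mu\otimes\mu.\tag{3.9}$$

In particular, $\mu_t\le2q\,\mu\otimes\mu$. Therefore $E(|X_t|\mid X_0)\le2qE|X_0|$ almost surely for $0<|t|\le q$.

*Boundedness.* Let $V$ be the linear span of the $X_t$ with $0<|t|\le q$ and the $Z_s$ with $s\notin[-q,0]$. Since $a_q\neq0$, the formulas for $X_q,X_{q-1},\dots,X_1$ show successively that $Z_0,Z_{-1},\dots,Z_{1-q}\in V$. Since $a_0\ne0$, the formula for $X_{-q}$ shows that $Z_{-q}\in V$. Hence

$$X_0=\sum_{0<|t|\le q}\lambda_tX_t+W,$$

where the $\lambda_t$ are constants and $W$ is centred and independent of $X_0$. Conditioning on $X_0$ gives $|X_0|\le2qE|X_0|\sum_t|\lambda_t|$. It follows that $a_0Z_0=E(X_0\mid Z_0)$ is bounded.

From now on assume the additional hypotheses. A bounded variable whose odd cumulants vanish is symmetric, so $\varphi$ is real.

*Atoms at the endpoints.* Let $\beta=\operatorname{ess\,sup}Z$ and $\psi(s)=Ee^{s(Z-\beta)}$. The variables $X_0/a_0$ and $X_q/a_q$ share only the innovation $Z_0$, and it has coefficient $1$ in both. Integrate $e^{sx/a_0+sy/a_q}$ in the inequality $\mu_q\le2q\,\mu\otimes\mu$ and cancel the common factors. The result is

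$$2q\,\psi(2s)\le\big(2q\,\psi(s)\big)^2.$$

If $2q\psi(s)=\theta<1$ for some $s>0$, then $2q\psi(2^ks)\le\theta^{2^k}$ for all $k$. For small $\varepsilon>0$ this contradicts the bound $\psi(2^ks)\ge e^{-2^ks\varepsilon}P(Z>\beta-\varepsilon)$. Thus $\psi\ge1/(2q)$ on $(0,\infty)$. Letting $s\to\infty$, we get

$$P(Z=\beta)=P(Z=-\beta)\ge1/(2q).$$

*Discreteness.* Put $S=\{r:a_r\ne0\}$ and $O_t=\{r\in S:r-t\in S\}$, so that $O_q=\{q\}$. The event $\{X_0=\beta\sum_r|a_r|\}$ has positive probability. Up to a null set, it is the event that $Z_{-j}=\beta\operatorname{sgn}a_j$ for all $j\in S$. Conditioning on it in (3.9) gives

$$2q\,\mu=\sum_{0<|t|\le q}\operatorname{Law}\Big(\xi_t+\sum_{r\in S\setminus O_t}a_rZ_r\Big),\qquad \xi_t=\beta\sum_{r\in O_t}a_r\operatorname{sgn}a_{r-t}.\tag{3.10}$$

Let $\omega\in(0,1]$ be the total mass of the atoms of $Z$. This mass is multiplicative under convolution, so (3.10) yields $2q=\sum_{0<|t|\le q}\omega^{-|O_t|}$. Each of the $2q$ terms is at least $1$, and the term $t=q$ is $1/\omega$. Hence $\omega=1$.

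*The lattice.* As the $a_r$ are rational, there is $v_0>0$ with $v_0\beta a_r\in2\pi\mathbb Z$ for all $r$. Take a finite set of atoms of $Z$ with total mass greater than $3/4$. By Dirichlet's simultaneous approximation theorem, some positive integer multiple $v$ of $v_0$ satisfies $\cos(va_rz)>1/2$ for all these atoms $z$ and all $r$.

For this $v$ we have $0<\varphi(va_r)\le1$ for all $r$, and $e^{iv\xi_t}=1$ for all $t$. Taking Fourier transforms in (3.10) at $v$ gives

$$2q=\sum_{0<|t|\le q}\ \prod_{r\in O_t}\frac1{\varphi(va_r)}.$$

Again each term is at least $1$, so each equals $1$. The term $t=q$ gives $\varphi(va_q)=1$. Hence $va_qZ\in2\pi\mathbb Z$ almost surely. Since $Z$ is bounded, the proof is complete. ∎

**Proof of Theorem 2.2.** The $X_t$ are not independent, so at least two coefficients are nonzero. By Lemma 3.4, $Z$ has all moments. As $H=0$, the quantities (3.5) and (3.6) vanish.

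If $Z$ were normal, (3.6) would show that the Gaussian process $(X_t)$ is uncorrelated, and hence independent. So $Z$ is not normal.

The case $n=2$ of (3.5) gives $p_1^2=p_2>0$. Replacing $a_r$ by $a_r/p_1$ and $Z$ by $p_1Z$, we may assume that $p_1=p_2=1$. Then $|a_r|<1$ for all $r$, and (3.5) becomes

$$\kappa_n\sum_{x\ne0}(1-x)\,\nu(x)\,x^{n-1}=0,\qquad n\ge2.$$

For odd $n$ the sum is positive, so all odd cumulants vanish. By Lemma 3.2(b), the sum is zero for infinitely many even $n$. By Lemma 3.2(a), the function $(1-x)\nu(x)$ is even. Equivalently,

$$x\big(\nu(x)+\nu(-x)\big)=\nu(x)-\nu(-x),\qquad x>0.\tag{3.11}$$

Let $x>0$ be the modulus of some coefficient. The left-hand side of (3.11) is positive and the right-hand side is an integer. So $x$ is rational, and the coefficients of modulus $x$ contribute at least $1$ to $\sum_r|a_r|$. By (A.1), only finitely many moduli occur, each finitely often. This proves (i). Lemma 3.5 now gives (ii). ∎

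**Proof of Theorem 2.1.** By (A.2), $\varphi_X$ is integrable. By Lemma 3.1 and Fourier inversion, the functions $\gamma_t=f_{0,t}-f\otimes f$ exist, are uniformly continuous, and satisfy $\sum_{t\ne0}\sup|\gamma_t|<\infty$. Their sum $\Gamma$ is the inverse Fourier transform of the continuous integrable function $G$. Hence $\Gamma$ and $G$ determine each other.

The left-hand side of (2.1) equals

$$\sum_{0<|t|<n}\Big(1-\frac{|t|}n\Big)\iint K(s)K(s')\,\gamma_t(x-b_ns,\,y-b_ns')\,ds\,ds',$$

which tends to $\Gamma(x,y)$ uniformly, by dominated convergence.

Independence clearly gives $\Gamma\equiv0$. Conversely, $\Gamma\equiv0$ implies $G\equiv0$. Since $X_0$ has a density, Theorem 2.2 shows that the $X_t$ are independent. ∎

**Proof of Theorem 2.4.** In this proof primes refer to the second process. By (A.1) and (A.3), $X_0$ has all moments. Hence so do $X_0'$ and $a_0'Z_0'=E(X_0'\mid Z_0')$.

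Equality of the marginal laws gives $\kappa_np_n=\kappa_n'p_n'$. The two functions $H$ coincide, so (3.5) then gives $\kappa_np_1p_{n-1}=\kappa_n'p_1'p_{n-1}'$. The case $n=2$ shows that $p_1'\ne0$. We put $c=p_1'/p_1$ and rescale both representations so that $p_1=p_1'=1$. Then

$$\kappa_n\,(p_{n-1},p_n)=\kappa_n'\,(p'_{n-1},p'_n),\qquad n\ge2.\tag{3.12}$$

The vectors $(p_{n-1},p_n)$ and $(p'_{n-1},p'_n)$ are nonzero, because one of the two indices is even. To prove (i) it therefore suffices to show that $\nu=\nu'$, since (3.12) then gives $\kappa_n=\kappa_n'$ for all $n$. From (3.12) we also have

$$p_{n-1}p_n'=p_np_{n-1}'\quad\text{whenever }\kappa_n\ne0.\tag{3.13}$$

By Lemma 3.2(b), this covers infinitely many even $n$.

*The case* (A.4). Now (3.13) also holds for infinitely many odd $n$. Write

$$p_{n-1}p_n'-p_np_{n-1}'=\sum_{j,l}(a_l'-a_j)(a_ja_l')^{n-1}$$

and group the terms by the value of $a_ja_l'$. Lemma 3.2(a) shows that the expression vanishes for all $n\ge2$.

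Moreover, $p_n\ne0$ for all large $n$. Otherwise $\nu$ would be even by Lemma 3.2(a), contradicting $p_1=1$. Hence $p'_n/p_n$ equals a constant $\lambda$ for all large $n$. A further use of Lemma 3.2(a) gives $\nu'=\lambda\nu$, and $p_1=p_1'$ gives $\lambda=1$.

*The case* (A.5). Each filter has a unique coefficient value of largest modulus; call these values $\alpha$ and $\alpha'$. Then $p_n/p_{n-1}\to\alpha$ and $p'_n/p'_{n-1}\to\alpha'$, so $\alpha=\alpha'$ by (3.13). Put

$$\delta(x)=\nu(\alpha)\nu'(x)-\nu'(\alpha)\nu(x),\qquad d_n=\sum_x\delta(x)x^n.$$

Then $\delta(\pm\alpha)=0$, and $p_{n-1}d_n=p_nd_{n-1}$ for infinitely many even $n$.

Suppose that $\delta\not\equiv0$, and let $\tau<|\alpha|$ be the largest modulus in its support. Divide the last identity by $p_{n-1}\tau^n$ and let $n\to\infty$ along these even $n$. We obtain

$$\delta(\tau)\Big(1-\frac\alpha\tau\Big)+\delta(-\tau)\Big(1+\frac\alpha\tau\Big)=0.\tag{3.14}$$

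The factors $1\mp\alpha/\tau$ are nonzero and have opposite signs. By (A.5), each of $\nu$ and $\nu'$ is nonzero at no more than one of the points $\pm\tau$, so $\delta(\tau)\delta(-\tau)\le0$. Thus the two terms in (3.14) cannot have opposite signs, and they are not both zero. This is a contradiction. Hence $\nu'$ is proportional to $\nu$, and $p_1=p_1'$ gives $\nu'=\nu$.

*Proof of* (ii). The hypothesis implies that $a_0,\dots,a_q$ are nonzero, and it is unaffected by the rescaling. By (i), there is an injection $\pi$ of $\{0,\dots,q\}$ into the integers such that $a'_{\pi(j)}=a_j$ and all other $a'_r$ vanish. By (i) and (3.6), the quantity $\sum_t(\sum_ja_ja_{j+t})^2$ is the same for both filters. That is,

$$\sum_{i+j=k+l}a_ia_ja_ka_l=\sum_{\pi(i)+\pi(j)=\pi(k)+\pi(l)}a_ia_ja_ka_l .$$

For $0<j<q$, the monomial $a_{j-1}a_j^2a_{j+1}$ occurs on the left. By linear independence it also occurs on the right. As $\pi$ is injective, this is possible only if $\pi(j-1)+\pi(j+1)=2\pi(j)$. Hence $\pi(j)=m+dj$ with $d\neq0$. ∎

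**Remark.** We have not classified the finite-valued exceptions in Theorem 2.2. If all nonzero coefficients have the same modulus, the form of the innovation law can be found. Since $L'$ is odd, (3.4) reduces to $L''+\sigma^2+(L')^2/N=0$ for some $N>0$. Thus $\varphi(x)=\cos^N(\sigma x/\sqrt N)$ near $0$. As $\varphi$ is entire, $N$ is an integer, and $Z$ is distributed as a multiple of a sum of $N$ independent signs.

Theorem 2.2 also applies to the empirical distribution function $F_n$ of $X_1,\dots,X_n$. Let $F$ be the distribution function of $X_0$, and let $B$ be a Brownian bridge.

**Corollary 3.6.** *Assume* (A.1), *and suppose that the law of $X_0$ is not supported by a finite set. Then $\sqrt n(F_n-F)$ converges weakly to $B\circ F$ in the supremum norm if and only if the $X_t$ are independent. If* (A.2) *also holds, convergence to any constant multiple of $B\circ F$ implies independence.*

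Proof. For independent variables the convergence is Donsker's theorem.

Conversely, suppose that the limit is $\lambda B\circ F$, and let $h\in C^1$ have compact support. Then

$$n^{-1/2}\sum_{t=1}^n\big(h(X_t)-Eh(X_0)\big)=-\int\sqrt n\,(F_n-F)\,h'\,dx$$

converges in law to $N(0,\lambda^2\operatorname{Var}h(X_0))$.

We compare this with the central limit theorem in [9]. It states that if $Y_t=g(Z_t,Z_{t-1},\dots)$ is centred and square integrable, and the $L^2$ norms of the changes in $Y_t$ caused by resampling $Z_0$ are summable, then $n^{-1/2}\sum_{t=1}^nY_t$ converges in law to $N(0,\sum_t\operatorname{Cov}(Y_0,Y_t))$. For $Y_t=h(X_t)-Eh(X_0)$ these norms are at most $\sqrt2\,\sigma\|h'\|_\infty|a_t|$. Equating the two variances and polarizing, we obtain

$$\sum_{t\ne0}\operatorname{Cov}(h(X_0),k(X_t))=(\lambda^2-1)\operatorname{Cov}(h(X_0),k(X_0))$$

for all compactly supported $h,k\in C^1$.

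Decomposing both variables into martingale differences and using the same resampling bound shows that the $t$-th term has modulus at most $2\sigma^2\|h'\|_\infty\|k'\|_\infty w_t$. By smooth truncation and dominated convergence, the identity extends to sines and cosines. Hence

$$G(u,v)=(\lambda^2-1)\big(\varphi_X(u+v)-\varphi_X(u)\varphi_X(v)\big).$$

If $\lambda^2=1$, Theorem 2.2 gives independence. Under (A.2), both $G$ and $\varphi_X(u)\varphi_X(v)$ are integrable on $\mathbb R^2$, while $\varphi_X(u+v)$ is not. So in that case necessarily $\lambda^2=1$. ∎

The process in Example 2.3 takes five values and is $6$-dependent. By the central limit theorem for finitely dependent sequences, its empirical process does converge to $B\circ F$. The restriction on the law of $X_0$ in the corollary is therefore needed.
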